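\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,natbib,geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{cond}{Condition}[section]
\newtheorem{ex}[cond]{Example}
\theoremstyle{plain}
\newtheorem{prop}[cond]{Proposition}
\newtheorem{cor}[cond]{Corollary}
\newtheorem{lem}[cond]{Lemma}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\hell}{\mathscr{H}}
\newcommand{\tv}{\mathscr{V}}
\newcommand{\was}{\mathscr{W}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OP}{O_{\Prob}}
\newcommand{\oP}{o_{\Prob}}
\newcommand{\bt}{{\boldsymbol{\theta}}}
\newcommand{\bo}{{\boldsymbol{\omega}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fn}{\mathcal{F}_n}
\newcommand{\Gn}{\mathcal{G}_n}
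\newcommand{\gh}[1]{\widehat{g}_p^{\,\mathrm{(#1)}}}
\newcommand{\fh}[1]{\widehat{f}_p^{\,\mathrm{(#1)}}}

\title{Optimal Prediction of Peaks Over a Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Events more severe than any on record can be forecast by estimating the density of a future peak over an extreme quantile. Upper bounds on the error of such forecasts are known when the extreme value index $\gamma$ exceeds $-1/2$. We find the minimax rates for the peak and excess densities, for every real $\gamma$ and every degree of extrapolation. One explicit procedure attains them, also under serial dependence. The resulting bound on the coverage error of predictive regions is the square of the known one, and it is optimal for upper prediction limits when $\gamma\geq-1$. For $\gamma>-1/2$ we also find the exact local minimax constant under squared Hellinger loss. Neither the plug-in nor the posterior predictive density attains it. An asymmetric smoothing of the plug-in density does, and it divides the asymptotic risk of the latter by $\sqrt2$.
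\end{abstract}

{\it Keywords:} Coverage probability, Extrapolation, Generalised Pareto, Hellinger distance, Minimax risk, Predictive density.

\section{Introduction}

Protection against floods, heatwaves or financial losses has to be planned for events that have not yet been observed. A useful forecast describes the whole range of values that such an event may take, and its user needs to know how far beyond the data it can be trusted. In Extreme Value Theory (EVT) the usual tool is the Peaks Over a Threshold (POT) method, which fits a Generalised Pareto (GP) distribution to the $k$ largest of $n$ observations \citep{balkema,davison,dHF}.

\citet{PR23} studied this method as a device for probabilistic forecasting. Their targets are the densities of the peak $X\mid X>Q(p)$ and of the excess $X-Q(p)\mid X>Q(p)$, where $Q(p)$ is the $(1-p)$-quantile and $p\leq k/n$. For independent data with extreme value index $\gamma>-1/2$, they bound the Hellinger error of plug-in and posterior predictive densities, and deduce bounds on the coverage error of predictive regions. In the sharper form given by \citet[Proposition 3.3, Corollary 3.6]{PR25}, when $d=k/(np)\to\infty$ both errors of the plug-in peak density are
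\begin{equation}\label{eq:old}
\OP\Big(\sqrt{\epsilon_nw_\gamma(d)}\Big),\qquad \sqrt k\,\epsilon_n\to\infty,
\end{equation}
where $w_\gamma(d)$ is $\log d$, $\log^2d$ or $d^{-\gamma}$ for positive, zero or negative $\gamma$. That paper also obtains the relative error $\OP(\epsilon_nw_\gamma(d))$ for a single tail probability, and treats linear time series. \citet{DPR} give Wasserstein rates for the posterior predictive distribution, and \citet{CPR} study Bayesian inference on extreme quantiles of mixing sequences. These works too assume $\gamma>-1/2$. To our knowledge, the best possible accuracy for the two predictive densities has not been determined for any $\gamma$.

In this paper we first find the minimax rates, for all real $\gamma$ and all $p\leq k/n$. For the peak density, the variational distance and the \emph{squared} Hellinger distance have the same rate. In the setting of \eqref{eq:old}, this shows that the Hellinger bound has the right order, while the coverage error is in fact $\OP(w_\gamma(d)/\sqrt k)$. It also gives a necessary and sufficient condition for consistent prediction. The estimator that attains the rates needs no knowledge of $\gamma$, and its analysis needs neither a differentiable density nor independent data.

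We then determine the optimal constant for $\gamma>-1/2$. Let $\tau_n$ be the standard error of the fitted threshold, relative to the scale of the peak. When the bias is negligible and $d\to\infty$, the squared Hellinger losses of the maximum likelihood plug-in and of the posterior predictive density, divided by $\tau_n$, have limit laws with means $\sqrt{2/\pi}\approx0.798$ and approximately $0.688$. We prove that the local minimax value is $1/\sqrt\pi\approx0.564$, and we construct a predictive density that attains it.

Several ingredients have classical sources. The change of rate at $\gamma=-1/2$ is familiar from end-point estimation \citep{woodroofe,hall82,smith87,wang}. Perturbing a tail beyond an intermediate level to obtain lower bounds goes back to \citet{HW}; see also \citet{drees}. Bayesian and plug-in prediction in parametric models were compared by \citet{smith99}, and our smoothing is suggested by the form of the Bayes rule for Hellinger loss \citep{CG}.

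Section \ref{sec:back} sets out the notation and assumptions. Section \ref{sec:main} states the lower bounds, the frequentist and Bayesian upper bounds and the exact asymptotic risk. Section \ref{sec:concl} discusses what remains open. The proofs are in the supplementary material that follows it.

\section{Background}\label{sec:back}

Let $X$ have distribution $F$ and let $Q(p)=F^{\leftarrow}(1-p)$. Throughout, $E$ is a standard exponential variable and
$$
D_\gamma(u)=\int_0^ue^{\gamma w}\,\diff w .
$$
The standard GP distribution $H_\gamma$, with density $h_\gamma$, is the law of $D_\gamma(E)$. For $\bt=(\sigma,\xi)$, we write $h_\bt$ for the density of $\sigma D_\xi(E)$. Threshold stability of this family is the identity $D_\gamma(u+w)=D_\gamma(u)+e^{\gamma u}D_\gamma(w)$. The Hellinger and variational distances are given by $\hell^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\tv(f,g)=\frac12\int|f-g|$, so that
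\begin{equation}\label{eq:HV}
\hell^2/2\leq\tv\leq\hell .
\end{equation}

Fix integers $k=k_n$ with $k\to\infty$ and $k=o(n)$. We assume that the departure of the tail from the GP model is at most of the order of the sampling error.

\begin{cond}\label{cond:tail}
For given $\gamma\in\Real$ and $\lambda>0$, there is $s_n>0$ such that
$$
R(u)=\frac{Q(ke^{-u}/n)-Q(k/n)}{s_n}
$$
is locally absolutely continuous on $[-1,\infty)$ and satisfies, almost everywhere there,
$$
|\log R'(u)-\gamma u|\leq\lambda(1+|u|)/\sqrt k .
$$
The set of such distributions is denoted by $\Fn(\gamma,\lambda)$.
\end{cond}

To compare this with the usual assumption, put $U(v)=Q(1/v)$ and $A(v)=vU''(v)/U'(v)+1-\gamma$. With $s_n=(n/k)U'(n/k)$ we have $\log R'(u)-\gamma u=\int_0^uA(e^wn/k)\,\diff w$. The second order von Mises condition of \citet{PR23} asks that $A$ has ultimately constant sign and that $|A|$ is regularly varying with index $\rho\leq0$. Together with $\sqrt kA(n/k)=O(1)$, it implies Condition \ref{cond:tail} for large $n$ whenever $\rho<0$, or $\rho=0$ and $|A|$ is ultimately nonincreasing. This monotonicity is also assumed by \citet{PR25} when $\rho=0$ and $d\to\infty$. In these cases, $\sqrt kA(n/k)\to0$ allows the choice $\lambda=\lambda_n\to0$.

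The observations $X_1,\ldots,X_n$ have distribution $F$ and order statistics $X_{1,n}\leq\cdots\leq X_{n,n}$. They may be dependent in the following sense.

\begin{cond}\label{cond:dep}
We have $X_j=Q(U_j)$, where each $U_j$ is uniform on $(0,1)$. There is a constant $C_0$ such that, for all $n$ and all bounded nonincreasing functions $\varphi$,
$$
\operatorname{Var}\sum_{j=1}^n\varphi(U_j)\leq C_0\,n\int_0^1\varphi^2 .
$$
\end{cond}

Independent data satisfy this with $C_0=1$. So does any stationary sequence in which the maximal correlations between $U_1$ and $U_{1+j}$ are summable, with a larger $C_0$. Examples are finitely dependent sequences, and monotone transformations of Gaussian sequences with absolutely summable autocorrelations.

\section{Probabilistic forecasting}\label{sec:main}

Let $p=p_n\in(0,k/n]$ and put
$$
d=k/(np),\qquad m=\log d,\qquad L=1+m .
$$
We denote by $g_p$ and $f_p$ the true densities of the peak and of the excess over $Q(p)$, for a variable $X\sim F$ independent of the sample. Their GP counterparts are the densities $g_{\mu,\bt,p}$ of $\mu+\sigma D_\xi(m+E)$ and $f_{\bt,p}$ of $\sigma d^{\xi}D_\xi(E)$.

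Let $\ell_n=L$ if $\gamma\neq0$ and $\ell_n=L^2$ if $\gamma=0$. Let $\kappa=1$ if $\gamma\geq-1$ and $\kappa=-1/\gamma$ otherwise. The rate for the peak density is
\begin{equation}\label{eq:rate}
r_n=\frac{\ell_n}{\sqrt k}+\eta_n^{\kappa},\qquad
\eta_n=\bigg\{\sum_{i=1}^k\Big(\frac{i}{np}\Big)^{2\gamma}\bigg\}^{-1/2}.
\end{equation}
Its order is displayed in Table \ref{tab:rates}. The rate for the excess density is $\bar r_n=\psi_\gamma(L/\sqrt k)$, where $\psi_\gamma(x)=1$ for $x>1$, $\psi_\gamma(0)=0$ and, for $0<x\leq1$,
$$
\psi_\gamma(x)=\begin{cases}x^2,&\gamma>-1/2,\\ x^2\log(e/x),&\gamma=-1/2,\\ x^{-1/\gamma},&\gamma<-1/2.\end{cases}
$$

\begin{table}[t]
\centering
\caption{Minimax rate for the peak density under $\tv$ and $\hell^2$.}\label{tab:rates}
\begin{tabular}{lll}
\toprule
Index & Order of $r_n$ & Order of $r_n$ when $np\asymp1$\\
\midrule
$\gamma>0$ & $L/\sqrt k$ & $k^{-1/2}\log k$\\
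$\gamma=0$ & $L^2/\sqrt k$ & $k^{-1/2}\log^2k$\\
$-1/2<\gamma<0$ & $d^{-\gamma}/\sqrt k$ & $k^{-1/2-\gamma}$\\
$\gamma=-1/2$ & $L/\sqrt k+(np\log k)^{-1/2}$ & $(\log k)^{-1/2}$\\
$-1\leq\gamma<-1/2$ & $L/\sqrt k+(np)^{\gamma}$ & $1$\\
$\gamma<-1$ & $L/\sqrt k+(np)^{-1}$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Our first result says that no method can improve on these rates.

\begin{prop}\label{prop:lower}
Let $\gamma\in\Real$, $\lambda>0$ and $\alpha\in(0,1)$, and let the observations be independent. There is $c>0$ such that the following holds for all large $n$ and all $p\leq k/n$. For any density estimators $\widehat g$, $\widehat f$ and any prediction limit $\widehat x$ based on the whole sample, each of the events
\begin{itemize}
\item[(i)] $\hell^2(\widehat g,g_p)\geq c\min(1,r_n)$,
\item[(ii)] $\hell^2(\widehat f,f_p)\geq c\,\bar r_n$,
\item[(iii)] $\big|\int_{-\infty}^{\widehat x}g_p-(1-\alpha)\big|\geq c\min(1,\ell_n/\sqrt k+\eta_n)$
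\end{itemize}
has probability at least $1/3$ under some $F\in\Fn(\gamma,\lambda)$.
\end{prop}

By \eqref{eq:HV}, part (i) also bounds the variational error from below. In the upper bounds that follow, $F$ may change with $n$ inside $\Fn(\gamma,\lambda)$. A bound valid along all such sequences is uniform over the class.

\subsection{Frequentist approach}

Let $\widehat\bt_n=(\widehat\sigma_n,\widehat\gamma_n)$ be any estimator such that
\begin{equation}\label{eq:pilot}
\widehat\gamma_n-\gamma=\OP(1/\sqrt k),\qquad \widehat\sigma_n/s_n-1=\OP(1/\sqrt k).
\end{equation}
The plug-in estimators of \citet{PR23} are $\fh{F}=f_{\widehat\bt_n,p}$ and $\gh{F}=g_{X_{n-k,n},\widehat\bt_n,p}$. The second one locates the fitted tail by means of $X_{n-k,n}$. For very short tails, however, the highest observations are more informative about location. We therefore use the weighted mean of residuals
\begin{equation}\label{eq:mu}
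\widehat\mu_n=\frac{\sum_{i=1}^ki^{2\widehat\gamma_n}\big\{X_{n-i+1,n}-\widehat\sigma_nD_{\widehat\gamma_n}(\log(k/i))\big\}}{\sum_{i=1}^ki^{2\widehat\gamma_n}},
\end{equation}
and set $\gh{W}=g_{\widehat\mu_n,\widehat\bt_n,p}$. The weights concentrate on ranks of order $k$ if $\gamma>-1/2$, and on the first few ranks if $\gamma<-1/2$. At $\gamma=-1/2$ they give comparable mass to all dyadic blocks of ranks.

\begin{prop}\label{prop:upper}
Assume Conditions \ref{cond:tail} and \ref{cond:dep} and \eqref{eq:pilot}. For every $\gamma\in\Real$ and every sequence $p\leq k/n$,
$$
\tfrac12\hell^2(\gh{W},g_p)\leq\tv(\gh{W},g_p)=\OP(r_n),\qquad \hell^2(\fh{F},f_p)=\OP(\bar r_n).
$$
If $\gamma>-1/2$, then also $\tv(\gh{F},g_p)=\OP(r_n)$.
\end{prop}

\begin{ex}\label{ex:pick}
Put $Y_j=X_{n-\lceil k/2^j\rceil+1,n}$ for $j=0,1,2$. The estimators of \citet{pickands},
$$
\widehat\gamma_n=\log_2\frac{Y_2-Y_1}{Y_1-Y_0},\qquad \widehat\sigma_n=\frac{Y_1-Y_0}{D_{\widehat\gamma_n}(\log2)},
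$$
satisfy \eqref{eq:pilot} under Conditions \ref{cond:tail} and \ref{cond:dep} for every $\gamma$; see Section \ref{sec:pfupper}. With this choice, one procedure attains all the rates without using $\gamma$, $\lambda$ or $C_0$.
\end{ex}

The next corollary follows at once from the two propositions and the definition of $\tv$.

\begin{cor}\label{cor:cover}
\begin{itemize}
\item[(i)] Under the assumptions of Proposition \ref{prop:upper}, every data-dependent region $\mathcal P_p$ with $\int_{\mathcal P_p}\gh{W}=1-\alpha$ satisfies
$$
\Prob\big(X\in\mathcal P_p\mid X>Q(p),X_1,\ldots,X_n\big)=1-\alpha+\OP(r_n).
$$
For $\gamma>-1/2$ the same holds with $\gh{F}$. For $\gamma\geq-1$, no upper prediction limit has a coverage error of smaller order than $\min(1,r_n)$ uniformly over $\Fn(\gamma,\lambda)$.
\item[(ii)] The peak density can be estimated consistently, in Hellinger distance and uniformly over $\Fn(\gamma,\lambda)$, if and only if $r_n\to0$. When $np$ has a finite positive limit, this means $\gamma\geq-1/2$. For the excess density the corresponding condition is $\log d=o(\sqrt k)$, whatever $\gamma$ is.
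\end{itemize}
\end{cor}

\begin{ex}\label{ex:hall}
Fix $\rho<0$ and take $k\asymp n^{-2\rho/(1-2\rho)}$. Consider the distributions whose index lies within $k^{-1/2}$ of $\gamma$ and whose function $A$, defined with their own index, satisfies $|A(v)|\leq v^\rho$ for $v>1$. This class lies in some $\Fn(\gamma,\lambda)$, and it contains the distributions used to prove Proposition \ref{prop:lower}. Hence the rates are minimax over it too. If $np\asymp1$ and $-1/2<\gamma<0$, the optimal coverage error of an upper prediction limit is $k^{-1/2-\gamma}$, whereas \eqref{eq:old} gives at best $k^{-1/4-\gamma/2}$.
\end{ex}

\subsection{Bayesian approach}

From now on $\gamma>-1/2$. The inverse Fisher information of the GP family at $(1,\gamma)$ is
$$
\Sigma_\gamma=(1+\gamma)\begin{pmatrix}2&-1\\-1&1+\gamma\end{pmatrix}.
$$
Given a posterior distribution $\Pi_n$ for $\bt$, the posterior predictive densities are
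$$
\fh{B}=\int f_{\bt,p}\,\diff\Pi_n(\bt),\qquad \gh{B}=\int g_{X_{n-k,n},\bt,p}\,\diff\Pi_n(\bt).
$$
Let $\bo=\sqrt k(\sigma/s_n-1,\xi-\gamma)^\top$ be the local parameter, and let $\widehat\bo_n$ be its value at $\widehat\bt_n$.

\begin{cond}\label{cond:post}
(a) $\int\min(|\bo|^2,k)\,\diff\Pi_n=\OP(1)$. (b) The variational distance between the posterior law of $\bo$ and $\mathcal N(\widehat\bo_n,\Sigma_\gamma)$ is $\oP(1)$.
\end{cond}

\begin{ex}\label{ex:post}
Let the data be independent, from a fixed $F$ satisfying the von Mises condition, and let $\sqrt kA(n/k)$ have a finite limit. Let $\Pi_n$ be based on the GP likelihood of the excesses over $X_{n-k,n}$, and let $\widehat\bt_n$ be the Maximum Likelihood (ML) estimator. Take any prior allowed by \citet[Condition 3.7]{PR23}, for instance $\pi_{\rm sh}(\xi)/\sigma$ with $\pi_{\rm sh}$ positive, continuous and bounded on $(-1/2,\infty)$. \citet[Propositions 2.1 and 2.6, Corollary 2.5, Theorem 2.8]{DPR} prove that, for some $c>0$ and $\boldsymbol S_n=\OP(1)$:
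\begin{itemize}
\item the log-likelihood ratio against $\bo=0$ is $\bo^\top\boldsymbol S_n-\bo^\top\Sigma_\gamma^{-1}\bo/2+\oP(1)$, uniformly on compact sets, and $\widehat\bo_n=\OP(1)$;
\item with probability tending to one, this ratio is at most $\bo^\top\boldsymbol S_n-c|\bo|^2$ for $|\bo|\leq c\sqrt k$;
\item $\Pi_n(|\bo|>k^{1/4})=\OP(e^{-c\sqrt k})$, and the posterior law of $\bo$ is within $\oP(1)$ of $\mathcal N(\Sigma_\gamma\boldsymbol S_n,\Sigma_\gamma)$ in variational distance.
\end{itemize}
These priors are constant on $|\bo|\leq k^{1/4}$ up to a factor $1+\oP(1)$. The posterior density of $\bo$ on that set is therefore at most $\OP(1)e^{-c|\bo|^2/2}$, and (a) follows. The first item gives $\widehat\bo_n=\Sigma_\gamma\boldsymbol S_n+\oP(1)$, and (b) follows.
\end{ex}

\begin{prop}\label{prop:bayes}
Assume Conditions \ref{cond:tail}, \ref{cond:dep} and \ref{cond:post}(a), with $\gamma>-1/2$. For every sequence $p\leq k/n$,
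$$
\tv(\gh{B},g_p)=\OP(r_n),\qquad \hell^2(\fh{B},f_p)=\OP(\bar r_n).
$$
In particular, posterior predictive regions have coverage error $\OP(r_n)$.
\end{prop}

\subsection{Exact asymptotic risk}

Both approaches are thus rate optimal, and we now compare their constants. For $\xi>-1/2$ define
$$
\bv_n(\xi)=d^{-\xi}\int_0^m\binom{1}{u}e^{\xi u}\,\diff u,\qquad
\tau_n^2(\xi)=\frac{1+\bv_n(\xi)^\top\Sigma_\xi\bv_n(\xi)}{k}.
$$
Write $\bv_n=\bv_n(\gamma)$, $\tau_n=\tau_n(\gamma)$ and $\beta_n=\{1-1/(k\tau_n^2)\}^{1/2}$. Then $\tau_n\asymp r_n$, and $\beta_n\to1$ if $d\to\infty$. The standardised error of the fitted threshold is
$$
Z_n=\frac{X_{n-k,n}+\widehat\sigma_nD_{\widehat\gamma_n}(m)-Q(p)}{s_nd^\gamma\tau_n}.
$$

The peak density jumps at $Q(p)$, and the leading part of the Hellinger loss arises near this jump. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Averaging the density over a normal threshold turns the jump into the profile $\Phi$. Hellinger loss calls for averaging its square root, which gives the profile $\Phi^2$. This suggests the smoothed estimator
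\begin{equation}\label{eq:smooth}
\gh{S}(x)=\int\gh{F}(x-\widehat{\mathrm{se}}_n\,y)\,2\Phi(y)\phi(y)\,\diff y,\qquad
\widehat{\mathrm{se}}_n=\widehat\sigma_nd^{\widehat\gamma_n}\tau_n(\widehat\gamma_n),
\end{equation}
with $\widehat{\mathrm{se}}_n=0$ if $\widehat\gamma_n\leq-1/2$. To simulate from it, one adds $\widehat{\mathrm{se}}_n$ times the larger of two independent standard normal variables to a draw from the plug-in density.

We call $\widehat\bt_n$ \emph{efficient} if it is a scale equivariant function of the $k$ excesses over $X_{n-k,n}$ which, when applied to an independent sample $Y_1,\ldots,Y_k$ from $H_\gamma$, satisfies
$$
\sqrt k\,\{\widehat\bt_n-(1,\gamma)\}^\top=\frac{\Sigma_\gamma}{\sqrt k}\sum_{i=1}^k\nabla_\bt\log h_\bt(Y_i)\big|_{\bt=(1,\gamma)}+\oP(1).
$$
The ML estimator is the standard example \citep{smith87,DPR}. Let $\Gn(\gamma,\lambda)$ consist of the members of $\Fn(\gamma,\lambda)$ whose excess distribution over $Q(k/n)$ is exactly GP. Finally, for a distribution function $K$ and $z\in\Real$, let
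$$
J(K,z)=\int\big\{\sqrt{K(x)}-\one(x+z>0)\big\}^2\,\diff x .
$$

\begin{prop}\label{prop:limit}
Let the observations be independent. Assume Condition \ref{cond:tail} with $\gamma>-1/2$, and let $p\leq k/n$ be such that $r_n\to0$.
\begin{itemize}
\item[(i)] Under \eqref{eq:pilot}, $Z_n=\OP(1)$ and
$$
\frac{\hell^2(\gh{F},g_p)}{\tau_n}=|Z_n|+\oP(1),\qquad
\frac{\hell^2(\gh{S},g_p)}{\tau_n}=J(\Phi^2,Z_n)+\oP(1).
$$
\item[(ii)] If Condition \ref{cond:post} holds as well, and $\Phi_\beta$ is the distribution function of $\mathcal N(0,\beta^2)$, then
$$
\frac{\hell^2(\gh{B},g_p)}{\tau_n}=J(\Phi_{\beta_n},Z_n)+\oP(1).
$$
\item[(iii)] Let $\widehat\bt_n$ be efficient. If $F\in\Gn(\gamma,\lambda)$, or if $F\in\Fn(\gamma,\lambda_n)$ with $\lambda_n\to0$, then \eqref{eq:pilot} holds and $Z_n$ converges in distribution to $Z\sim\mathcal N(0,1)$.
\end{itemize}
\end{prop}

The quantity $J(\Phi^2,z)$ is the continuous ranked probability score \citep{GR} of the forecast $\mathcal N(z,1)$ for the outcome $0$. Since $\Prob(x+Z>0)=\Phi(x)$ and $\int\Phi(1-\Phi)=1/\sqrt\pi$, we have
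\begin{equation}\label{eq:mean}
\Ex J(K,Z)=\frac1{\sqrt\pi}+\int\big(\sqrt K-\Phi\big)^2 .
\end{equation}
The last term vanishes only for $K=\Phi^2$, which is not a normal distribution function. In the setting of (iii), the limiting loss of $\gh{S}$ therefore has a strictly smaller mean than those of $\gh{F}$ and $\gh{B}$, whatever the limit of $\beta_n$. For $K=\Phi$, numerical integration of \eqref{eq:mean} gives the value $0.688$ quoted in the introduction. Our last result shows that no estimator of any form improves on $\gh{S}$ in the local minimax sense.

\begin{prop}\label{prop:exact}
Let the observations be independent, let $\gamma>-1/2$, and let $p\leq k/n$ be such that $r_n\to0$. Define
$$
\mathscr R_{n,\lambda}(\widehat g)=\sup_{F\in\Gn(\gamma,\lambda)}\Ex_F\min\big\{\lambda,\ \hell^2(\widehat g,g_p)/\tau_n\big\}.
$$
If $\widehat\bt_n$ is efficient, then
$$
\lim_{\lambda\to\infty}\liminf_{n\to\infty}\inf_{\widehat g}\mathscr R_{n,\lambda}(\widehat g)
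=\lim_{\lambda\to\infty}\lim_{n\to\infty}\mathscr R_{n,\lambda}(\gh{S})=\frac1{\sqrt\pi},
$$
where the infimum is over all density estimators based on the whole sample. The corresponding limit for $\gh{F}$ is $\sqrt{2/\pi}$.
\end{prop}

\section{Conclusion}\label{sec:concl}

We have determined how accurately future peaks and excesses can be predicted, for every extreme value index and every threshold above the intermediate one. For $\gamma>-1/2$ the existing plug-in and Bayesian forecasts are rate optimal, and their predictive regions are more reliable than was known. Their Hellinger risk can still be reduced, and the smoothing in \eqref{eq:smooth} reduces it as far as possible.

Some questions remain. The optimal constant is established for squared Hellinger loss, independent data, $\gamma>-1/2$ and negligible bias; outside this setting we prove optimality of the rates only. As in earlier work, $k$ is given and is not selected from the data. Under serial dependence our target is the marginal law of a peak, and optimal prediction conditionally on the recent past is a separate problem.

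\appendix
\section{Supplementary material}

\subsection{Notation}

Put $\delta=k^{-1/2}$. The letters $c,C$ denote positive constants that do not depend on $n$ or $p$ and may change from line to line. Our distances are invariant under affine maps. Except in the two lower bound constructions, we measure the data from $Q(k/n)$ in units of $s_n$. Then $Q(ke^{-u}/n)=R(u)$, and $g_p$ is the density of $R(m+E)$. We often use the joint convexity of $\tv$ and $\hell^2$, and the facts that $\psi_\gamma$ is nondecreasing and $\psi_\gamma(x)/x^2$ is nonincreasing.

Let $W=\sum_{i=1}^k(i/k)^{2\gamma}$, so that $\eta_n=d^{-\gamma}W^{-1/2}$. We have
\begin{equation}\label{eq:W}
W\asymp k\quad(\gamma>-1/2),\qquad W\asymp k\log k\quad(\gamma=-1/2),\qquad W\asymp k^{-2\gamma}\quad(\gamma<-1/2).
\end{equation}
Let $\ell(u)=1+u$ if $\gamma\neq0$ and $\ell(u)=(1+u)^2$ if $\gamma=0$. Let $u^*=0$ if $\gamma\geq0$ and $u^*=\infty$ if $\gamma<0$.

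A locally absolutely continuous function $T$ on $[0,\infty)$ is called \emph{$\varepsilon$-regular} if $|\log T'(u)-\gamma u|\leq\varepsilon(1+u)$ almost everywhere. In that case $|T'(w)-e^{\gamma w}|\leq\varepsilon(1+w)e^{\gamma w+\varepsilon(1+w)}$. Integration between $u$ and $u^*$ shows that, for some $\varepsilon_0>0$ depending only on $\gamma$,
\begin{equation}\label{eq:basic}
\big|T(u)-T(u^*)-\{D_\gamma(u)-D_\gamma(u^*)\}\big|\leq C\varepsilon\,\ell(u)e^{\gamma u}\qquad\text{if }\varepsilon(1+u)\leq\varepsilon_0 .
\end{equation}

\subsection{Auxiliary results}

The first lemma is a uniform version of the approximation of \citet[Theorem 3.2]{PR24}, and it follows their truncation argument. The second is a classical type of calculation for densities with singularities \citep[Ch.~6]{IH}. In both, the constants depend only on $\gamma$.

\begin{lem}\label{lem:approx}
Let $T$ be $\varepsilon$-regular with $T(0)=0$, and let $f$ be the density of $T(E)$. Put $\varsigma=1$ if $\gamma\geq0$ and $\varsigma=-\gamma T(\infty)$ if $\gamma<0$. For sufficiently small $\varepsilon$, we have $|\log\varsigma|\leq C\varepsilon$ and $\hell(f,h_{(\varsigma,\gamma)})\leq C\varepsilon$.
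\end{lem}

\begin{proof}
The bound on $\varsigma$ is \eqref{eq:basic} at $u=0$. Replacing $T$ by $T/\varsigma$ and $\varepsilon$ by $C\varepsilon$, we may assume $\varsigma=1$, that is, $T(u^*)=D_\gamma(u^*)$. Define $z(u)$ by $T(u)=D_\gamma(u+z(u))$ and let $\bar u=\varepsilon^{-1/3}$. For $u\leq\bar u$, threshold stability and \eqref{eq:basic} give $|D_\gamma(z(u))|\leq C\varepsilon(1+u)^2$. The right-hand side is uniformly small, so $|z(u)|\leq C\varepsilon(1+u)^2$. Since $f(T(u))=e^{-u}/T'(u)$ and $h_\gamma(T(u))=e^{-(1+\gamma)(u+z(u))}$, it follows that
$$
\Big|\log\frac{h_\gamma(T(u))}{f(T(u))}\Big|\leq C\varepsilon(1+u)^2\leq1\qquad\text{for almost all }u\leq\bar u .
$$
The interval $(0,T(\bar u))$ thus contributes at most $C\varepsilon^2\int_0^\infty(1+u)^4e^{-u}\,\diff u$ to $\hell^2$. Its complement contributes at most the sum of the two tail probabilities, $e^{-\bar u}+e^{-\bar u-z(\bar u)}\leq C\varepsilon^2$.
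\end{proof}

\begin{lem}\label{lem:GP}
We have $\hell^2(h_{(\sigma,\gamma)},h_\gamma)\asymp\psi_\gamma(|\log\sigma|)$ for $\sigma>0$, and $\tv(h_\gamma(\cdot-a),h_\gamma)\leq C|a|^\kappa$ for $a\in\Real$. In the second bound one can take $C=1$ if $\gamma\geq-1$.
\end{lem}

\begin{proof}
By scale invariance we may assume $\sigma>1$. If $y$ is the median of $H_\gamma$, then $\hell\geq H_\gamma(y)-H_\gamma(y/\sigma)\geq c\min(1,\log\sigma)$. It remains to consider small $a=\sigma-1$. For $\gamma\geq0$ the upper bound is Lemma \ref{lem:approx} with $T=\sigma D_\gamma$.

For $\gamma<0$ put $b=-1/\gamma$. In the variable $1+\gamma x=y$, the two densities are $by^{b-1}$ on $(0,1)$ and $\sigma^{-b}b(y+a)^{b-1}$ on $(-a,1)$. Deleting the factor $\sigma^{-b}$ changes the $L^2$ distance between their square roots by $O(a)$. After the deletion, the squared distance is
$$
a^b\Big[1+b\int_0^{1/a}\big\{(w+1)^{(b-1)/2}-w^{(b-1)/2}\big\}^2\,\diff w\Big].
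$$
The integrand is integrable at zero. It vanishes if $b=1$, and otherwise has exact order $w^{b-3}$ at infinity. The display therefore has order $a^2$, $a^2\log(1/a)$ or $a^b$ for $b>2$, $b=2$ or $b<2$. In the last two cases the deletion is negligible. In the first case the lower bound has already been shown.

Finally, $h_\gamma$ is monotone on its support, so the difference of two translates changes sign once. Hence $\tv=\sup_x\{H_\gamma(x+|a|)-H_\gamma(x)\}$. This is at most $|a|$ if $\gamma\geq-1$, and at most $|\gamma a|^{-1/\gamma}$ if $\gamma<-1$.
\end{proof}

\begin{lem}\label{lem:compare}
Let $F\in\Fn(\gamma,\lambda)$. For $\mu\in\Real$ and $\bt=(\sigma,\xi)$ put
$$
\widetilde R=\mu+\sigma D_\xi,\qquad \Delta=\delta+|\log\sigma|+|\xi-\gamma|,\qquad \Delta^*=|\widetilde R(u^*)-R(u^*)| .
$$
Then, for large $n$,
\begin{equation}\label{eq:compare}
\tv(g_{\mu,\bt,p},g_p)\leq C\big\{\ell_n\Delta+(d^{-\gamma}\Delta^*)^\kappa\big\},\qquad
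\hell^2(f_{\bt,p},f_p)\leq C\psi_\gamma(L\Delta).
\end{equation}
If $\gamma>-1/2$, then
\begin{equation}\label{eq:compare2}
\tv(g_{\mu,\bt,p},g_p)\leq C\sqrt k\,r_n\min(1,|\mu|+\Delta).
\end{equation}
\end{lem}

\begin{proof}
We may assume that $L\Delta$ is smaller than a fixed constant, since otherwise all the claims are trivial. The functions $T_1(u)=d^{-\gamma}R(m+u)$ and $T_2(u)=d^{-\gamma}\widetilde R(m+u)$ are $CL\Delta$-regular, because $1+m+u\leq L(1+u)$. By Lemma \ref{lem:approx}, the law of $T_j(E)$ is within Hellinger distance $CL\Delta$ of that of $T_j(0)+\varsigma_jD_\gamma(E)$, where $|\log\varsigma_j|\leq CL\Delta$. The bound for the excesses now follows from Lemma \ref{lem:GP}.

If $\gamma\geq0$, the two approximating laws are translates of $H_\gamma$. By \eqref{eq:basic}, applied to $R$ and $\widetilde R$ at $u=m$, their locations differ by at most $d^{-\gamma}\Delta^*+C\ell_n\Delta$. If $\gamma<0$, then
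$$
T_j(0)+\varsigma_jD_\gamma(E)=T_j(\infty)+\gamma^{-1}\exp\{\gamma(E+\gamma^{-1}\log\varsigma_j)\}.
$$
The laws of $E$ and $E+a$ are within variational distance $|a|$, so replacing $\varsigma_j$ by $1$ on the right costs at most $CL\Delta$. This leaves two translates of $H_\gamma$ whose locations differ by $d^{-\gamma}\Delta^*$. In both cases Lemma \ref{lem:GP} completes the proof of \eqref{eq:compare}.

For \eqref{eq:compare2}, use $\Delta^*\leq|\mu|+C\Delta$, which follows from \eqref{eq:basic} at $u=0$, and $\ell_n+d^{-\gamma}\asymp\sqrt k\,r_n$.
\end{proof}

Let $\Gamma_1\leq\cdots\leq\Gamma_n$ be the ordered values of $nU_1,\ldots,nU_n$. Put $\zeta_i=\log(i/\Gamma_i)$ and $u_i=\log(k/i)$, so that $X_{n-i+1,n}=R(u_i+\zeta_i)$.

\begin{lem}\label{lem:order}
Under Condition \ref{cond:dep}, $\Prob(|\zeta_i|>z)\leq2C_0/(iz^2)$ for all $i\leq n$ and $z>0$. Moreover $\max_{i\leq k}|\zeta_i|=\OP(1)$ and, with $c_i=(i/k)^\gamma$,
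$$
\Big|\sum_{i=1}^kc_i\zeta_i\Big|+\sum_{i=1}^kc_i\zeta_i^2=\OP(W^{1/2}).
$$
\end{lem}

\begin{proof}
For $0<x\leq n$, the count $N(x)=\#\{j:nU_j\leq x\}$ has mean $x$ and variance at most $C_0x$. If $\zeta_i>z$, then $N(ie^{-z})\geq i$. If $\zeta_i<-z$, then $ie^z<n$ and $N(ie^z)<i$. By Chebyshev's inequality, each event has probability at most $C_0/\{4i\sinh^2(z/2)\}\leq C_0/(iz^2)$. The sum of these bounds over the powers of two and $i=k$ is at most $C/z^2$. By monotonicity of $\Gamma_i$, $\max_{i\leq k}|\zeta_i|$ exceeds the maximum over those indices by at most $\log2$. Hence it is $\OP(1)$.

Put $S=\sum_{i\leq k}i^{2\gamma}$. We must show that $\sum i^\gamma\zeta_i$ and $\sum i^\gamma\zeta_i^2$ are $\OP(S^{1/2})$. The tail bound gives $\Ex|\zeta_i|\leq Ci^{-1/2}$ and $\Ex|\zeta_i|^{3/2}\leq Ci^{-3/4}$. By the Cauchy--Schwarz inequality,
$$
\sum_{i\leq k}i^\gamma\zeta_i^2\leq\max_{i\leq k}|\zeta_i|^{1/2}\sum_{i\leq k}i^\gamma|\zeta_i|^{3/2}=\OP\Big(\sum_{i\leq k}i^{\gamma-3/4}\Big)=\OP(S^{1/2}).
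$$
If $\gamma\neq-1/2$, then also $\sum i^\gamma\Ex|\zeta_i|\leq C\sum i^{\gamma-1/2}\leq CS^{1/2}$.

If $\gamma=-1/2$, expanding $\Gamma_i^{-1/2}=i^{-1/2}e^{\zeta_i/2}$ and using the last display gives
$$
\sum_{i\leq k}i^{-1/2}\zeta_i=2\sum_{i\leq k}\big(\Gamma_i^{-1/2}-i^{-1/2}\big)+\OP(1).
$$
Let $\varphi(x)=\max(x,1)^{-1/2}\one(x\leq k)$. The sums $\sum_{i\leq k}\Gamma_i^{-1/2}$ and $\sum_{j\leq n}\varphi(nU_j)$ differ by at most
$$
N(1)\Gamma_1^{-1/2}+|N(k)-k|\min(k,\Gamma_k)^{-1/2}=\OP(1).
$$
The second sum has mean $2\sqrt k-1=\sum_{i\leq k}i^{-1/2}+O(1)$. By Condition \ref{cond:dep}, its variance is at most $C_0(1+\log k)\leq CS$.
\end{proof}

For the last lemma, let $\was(K,K')=\int|K-K'|$ be the Wasserstein distance between distribution functions with finite means. For $V\sim K$ and $\tau>0$ put
$$
J_\tau(K)=\tau^{-1}\hell^2\big(\Ex h_\gamma(\cdot-\tau V),h_\gamma\big),\qquad J_0(K)=J(K,0).
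$$

\begin{lem}\label{lem:mix}
Let $\gamma>-1/2$. For all $\tau\geq0$, $|J_\tau^{1/2}(K)-J_\tau^{1/2}(K')|\leq\{2\was(K,K')\}^{1/2}$. As $\tau\to0$, $J_\tau\to J_0$ uniformly on $\was$-compact sets.
\end{lem}

\begin{proof}
For $\tau>0$, couple $V\sim K$ and $V'\sim K'$ so that $\Ex|V-V'|=\was(K,K')$. By Lemma \ref{lem:GP}, the two mixtures satisfy $\hell^2\leq2\tv\leq2\tau\was(K,K')$. For $\tau=0$ we have $(\sqrt K-\sqrt{K'})^2\leq|K-K'|$. The first claim follows from the triangle inequality. Given this equicontinuity, it suffices to prove convergence for a fixed bounded $V$, say $|V|\leq B$.

On $x<B\tau$ we have, uniformly and almost everywhere, $\Ex h_\gamma(x-\tau V)=K(x/\tau)\{1+O(\tau)\}$ and $h_\gamma(x)=\one(x>0)\{1+O(\tau)\}$. This range contributes $\tau J_0(K)+O(\tau^2)$ to $\hell^2$. On $x>B\tau$, for $|y|\leq B$ and $a=\tau(B-y)$, threshold stability gives
$$
h_\gamma(x-\tau y)=\{1-H_\gamma(a)\}\,h_{(1+\gamma a,\gamma)}(x-B\tau).
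$$
By Lemma \ref{lem:GP}, the square roots of any two of these functions are within $O(\tau)$ in $L^2(B\tau,\infty)$. By convexity, this range contributes $O(\tau^2)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

\emph{Construction.} Let $\chi$ be a smooth function equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Define $F_0,F_1$ through $Q_j(ke^{-u}/n)=R_j(u)$, where
$$
R_0=D_\gamma,\qquad R_1=R_0+\chi\cdot(\widetilde R-R_0).
$$
We use two choices of $\widetilde R$. The constant $B\geq1$ will depend only on $\gamma$, and $\epsilon\in(0,1)$ is chosen after $B$.
\begin{itemize}
\item[(I)] $a=\epsilon\delta$, with $\widetilde R(u)=D_\gamma(u+a(B+u))$ if $\gamma\neq0$, and $\widetilde R(u)=D_a(B+u)-B$ if $\gamma=0$.
\item[(II)] For $\gamma<0$ only: $a=\epsilon W^{-1/2}$ and $\widetilde R=D_\gamma+a$.
\end{itemize}
In both cases $a\leq C\epsilon\delta$, and $\widetilde R-R_0$ and its first two derivatives are $O(a)$ on $[-1,0]$. For large $n$ it follows that $R_1'>0$ and $|R_1''/R_1'-\gamma|\leq Ca$ everywhere, with $R_1''/R_1'$ constant on $[0,\infty)$. So for small $\epsilon$ both distributions lie in $\Fn(\gamma,\lambda)$, and in the class of Example \ref{ex:hall} when $k$ is as there.

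\emph{Closeness of the samples.} The two distributions agree below $R_0(-1)$ and put mass $ek/n$ above it. Apply Lemma \ref{lem:approx} to $T(u)=e^\gamma\{R_1(u-1)-R_1(-1)\}$, which is $Ca$-regular. In case (I) the right end-point is unchanged, so $\varsigma=1$ and $n\hell^2(F_0,F_1)\leq Cka^2=C\epsilon^2$. In case (II), Lemma \ref{lem:GP} and \eqref{eq:W} give, for large $n$,
$$
n\hell^2(F_0,F_1)\leq Ck\psi_\gamma(a)\leq C\epsilon^{\min(2,-1/\gamma)} .
$$
Fix $\epsilon$ so that these bounds are at most $1/9$. The laws of the two samples are then within variational distance $1/3$. Hence, if $\mathcal E_0$ and $\mathcal E_1$ are disjoint events, $\Prob_{F_j}(\mathcal E_j^c)\geq1/3$ for at least one $j$. We take for $\mathcal E_j$ the event that the estimator is close to its target under $F_j$, so it remains to separate the targets.

\emph{Part (i).} The squared Hellinger distance is at least the mass that either law puts outside the support of the other. In case (I),
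\begin{equation}\label{eq:shift}
R_1(u)\geq R_0(u+a\ell(u)/2),\qquad u\geq0,
\end{equation}
so the two peak densities satisfy $\hell^2\geq1-e^{-a\ell_n/2}\geq c\min(1,\ell_n\delta)$. In case (II) they are, in units of $d^\gamma$, translates of $h_\gamma$ at distance $\epsilon\eta_n$. Considering both ends of the supports,
$$
\hell^2\geq H_\gamma(\epsilon\eta_n)+\min\{1,|\gamma\epsilon\eta_n|^{-1/\gamma}\}\geq c\min(1,\eta_n^\kappa).
$$
For $\gamma<0$ use the case with the larger bound. For $\gamma\geq0$ we have $\eta_n\leq C\delta$, and case (I) suffices.

\emph{Part (ii).} Use case (I). In units of $d^\gamma$, the excess under $F_0$ is $D_\gamma(E)$. Under $F_1$ it is $e^{\gamma a(B+m)}D_\gamma((1+a)E)$ if $\gamma\neq0$, and $e^{a(B+m)}D_a(E)$ if $\gamma=0$. Without the exponential factor, its law is within Hellinger distance $C_1a$ of $H_\gamma$, by Lemma \ref{lem:approx} with $\varsigma=1$. By Lemma \ref{lem:GP}, the two excess densities therefore satisfy
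$$
\hell\geq c_1\psi_\gamma^{1/2}(a(B+m))-C_1a,
$$
where $c_1,C_1$ depend only on $\gamma$. Take $B=\max(1,2C_1/c_1)$. Since $\psi_\gamma^{1/2}(x)\geq\min(1,x)$, for large $n$ the right-hand side is at least $c_1\psi_\gamma^{1/2}(aL)/2\geq c\,\bar r_n^{1/2}$.

\emph{Part (iii).} Suppose that a limit $x$ has coverage error at most $t\leq\min(\alpha,1-\alpha)/2$ under both distributions. Then $x=R_0(m+y_0)=R_1(m+y_1)$ with $y_j>0$ and $|e^{-y_j}-\alpha|\leq t$, whence $|y_0-y_1|\leq4t/\alpha$. In case (I), \eqref{eq:shift} gives $y_0-y_1\geq a\ell_n/2$. In case (II), $a=D_\gamma(m+y_0)-D_\gamma(m+y_1)\leq d^\gamma(y_0-y_1)$, so $y_0-y_1\geq\epsilon\eta_n$. Choosing the better case, we get $t\geq c\min(1,\ell_n\delta+\eta_n)$. \qed

\subsection{Proofs of Propositions \ref{prop:upper} and \ref{prop:bayes}}\label{sec:pfupper}

Let $\widehat R=\widehat\mu_n+\widehat\sigma_nD_{\widehat\gamma_n}$ and $M_n=\widehat R(u^*)-R(u^*)$. We show that $M_n=\OP(W^{-1/2})$. With probability tending to one, $u_i+\zeta_i\geq\zeta_k>-1$ for all $i\leq k$. Both $R$ and $\widehat R$ are $\OP(\delta)$-regular, and $\delta\max_{i\leq k}u_i\to0$. Hence, uniformly in $i\leq k$,
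\begin{align*}
\widehat R(u_i)-R(u_i)&=M_n+\OP(\delta)(1+u_i)^2/c_i,\\
X_{n-i+1,n}-R(u_i)&=\big[\zeta_i+\OP(1)\{\zeta_i^2+\delta(1+u_i)\}\big]/c_i,\\
(i/k)^{2\widehat\gamma_n}&=c_i^2\{1+\OP(\delta)u_i\}.
\end{align*}
The first line is \eqref{eq:basic} for $R$ and $\widehat R$. The second follows by integrating $R'$ from $u_i$ to $u_i+\zeta_i$, using Condition \ref{cond:tail} and $\max_{i\leq k}|\zeta_i|=\OP(1)$. The third follows from \eqref{eq:pilot}.

Definition \eqref{eq:mu} says that $\sum_{i\leq k}(i/k)^{2\widehat\gamma_n}\{\widehat R(u_i)-X_{n-i+1,n}\}=0$. Substituting the three expansions gives
$$
|M_n|\,W\{1+\oP(1)\}\leq\Big|\sum_{i\leq k}c_i\zeta_i\Big|+\OP(1)\Big\{\sum_{i\leq k}c_i\zeta_i^2+\delta\sum_{i\leq k}c_i(1+u_i)^2\Big\}.
$$
Since $\sum_{i\leq k}(1+u_i)^4\leq k\int_0^1(1-\log x)^4\,\diff x$, the Cauchy--Schwarz inequality bounds the last term in braces by $CW^{1/2}$. Lemma \ref{lem:order} then gives $M_n=\OP(W^{-1/2})$. The claims for $\gh{W}$ and $\fh{F}$ follow from \eqref{eq:compare}, with $\Delta=\OP(\delta)$ and $d^{-\gamma}\Delta^*=\OP(\eta_n)$.

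Lemma \ref{lem:order} and Condition \ref{cond:tail} also give $X_{n-k,n}=\OP(\delta)$, so \eqref{eq:compare2} proves the claim for $\gh{F}$. In the same way, the statistics of Example \ref{ex:pick} satisfy $Y_j=D_\gamma(j\log2)+\OP(\delta)$, which implies \eqref{eq:pilot}.

For Proposition \ref{prop:bayes}, note that $\min(1,\Delta)\leq C\delta\{1+\min(|\bo|,\sqrt k)\}$. Condition \ref{cond:post}(a) thus gives $\int\min(1,\Delta^2)\,\diff\Pi_n=\OP(\delta^2)$. By convexity and Lemma \ref{lem:compare},
$$
\tv(\gh{B},g_p)\leq C\sqrt k\,r_n\Big\{|X_{n-k,n}|+\int\min(1,\Delta)\,\diff\Pi_n\Big\}=\OP(r_n),
$$
and $\hell^2(\fh{B},f_p)\leq C\int\min(1,L^2\Delta^2)\,\diff\Pi_n=\OP(\bar r_n)$. \qed

\subsection{Proof of Proposition \ref{prop:limit}}

Put $\nu_n=\delta/\tau_n\leq1$. Then $\nu_n\bv_n$ is bounded and
\begin{equation}\label{eq:nu}
\nu_n^2\bv_n^\top\Sigma_\gamma\bv_n=\beta_n^2=1-\nu_n^2,\qquad L\delta\leq C\tau_n\to0,\qquad d^\gamma\tau_n\geq c\delta .
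\end{equation}
For $\bt$ with local parameter $\bo$, let
$$
V(\bo)=\frac{X_{n-k,n}+\sigma D_\xi(m)-R(m)}{d^\gamma\tau_n},
$$
so that $Z_n=V(\widehat\bo_n)$. By \eqref{eq:basic} at $u=0$ and $u=m$,
\begin{equation}\label{eq:bias}
|R(m)-D_\gamma(m)|\leq C\lambda\,d^\gamma\tau_n,
\end{equation}
where $C$ depends only on $\gamma$. Hence $V(0)=\OP(1)$. The gradient of $\sigma D_\xi(m)$ at $(1,\gamma)$ is $d^\gamma\bv_n$. When $L\delta|\bo|$ is small, moving to $\bt$ changes each component by a factor $1+O(L\delta|\bo|)$. Consequently
\begin{equation}\label{eq:lin}
V(\bo)=V(0)+\nu_n\bv_n^\top\bo+O(\tau_n|\bo|^2),\qquad |\bo|\leq\tau_n^{-2/3}.
\end{equation}
Now pass to the coordinate $\{x-R(m)\}/d^\gamma$. For $\bo$ in the same range, Lemmas \ref{lem:approx} and \ref{lem:GP} give
\begin{equation}\label{eq:reduce}
\hell(g_p,h_\gamma)\leq C\tau_n,\qquad
\hell\big(g_{X_{n-k,n},\bt,p},\,h_\gamma(\cdot-\tau_nV(\bo))\big)\leq C\tau_n|\bo| .
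\end{equation}

\emph{Part (i).} By \eqref{eq:pilot} and \eqref{eq:lin}, $Z_n=\OP(1)$. Since $L(\widehat\gamma_n-\gamma)=\oP(1)$ and $\Sigma_\xi$ is continuous and positive definite, $\widehat{\mathrm{se}}_n/(d^\gamma\tau_n)=1+\oP(1)$. By \eqref{eq:reduce} and convexity, each of $\gh{F}$ and $\gh{S}$ is within Hellinger distance $\OP(\tau_n)=\oP(\tau_n^{1/2})$ of a mixture $\int h_\gamma(\cdot-\tau_ny)\,\diff K_n(y)$. For $\gh{F}$, $K_n$ is the point mass at $Z_n$. For $\gh{S}$, $\was(K_n,\Phi^2(\cdot-Z_n))=\oP(1)$. Bounded translates of a fixed law form a relatively $\was$-compact set, and $J_0(K(\cdot-z))=J(K,z)$. Lemma \ref{lem:mix} therefore gives both expansions.

\emph{Part (ii).} Since $\tau_n^{-4/3}\leq k$, Condition \ref{cond:post}(a) gives $\Pi_n(|\bo|>\tau_n^{-2/3})=\OP(\tau_n^{4/3})$. Let $\Pi_n'$ be the posterior conditioned on $|\bo|\leq\tau_n^{-2/3}$. By \eqref{eq:HV}, using $\Pi_n'$ in place of $\Pi_n$ moves $\gh{B}$ by $\OP(\tau_n^{2/3})$ in Hellinger distance. Moreover $\int|\bo|^2\,\diff\Pi_n'=\OP(1)$. By \eqref{eq:reduce} and convexity, $\gh{B}$ is therefore within $\oP(\tau_n^{1/2})$ of the mixture in which $K_n$ is the law of $V(\bo)$ under $\Pi_n'$.

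By Condition \ref{cond:post}(b), given the data we can couple $\bo\sim\Pi_n'$ with $\bo'\sim\mathcal N(\widehat\bo_n,\Sigma_\gamma)$ so that they differ with probability $\oP(1)$. Their second moments are $\OP(1)$, so the Cauchy--Schwarz inequality shows that the conditional mean of $|\bo-\bo'|$ is $\oP(1)$. With \eqref{eq:nu} and \eqref{eq:lin}, this gives $\was(K_n,\Phi_{\beta_n}(\cdot-Z_n))=\oP(1)$. Normal laws with bounded parameters form a relatively $\was$-compact set, and Lemma \ref{lem:mix} applies.

\emph{Part (iii).} Along any line through $(1,\gamma)$, $\sqrt{h_\bt(x)}$ is absolutely continuous in the parameter near that point and differentiable there for almost every $x$. The Fisher information is finite and continuous. These submodels are thus differentiable in quadratic mean \citep[Theorem 12.2.1]{LR}, hence locally asymptotically normal. By Le Cam's third lemma, if $\gamma_n=\gamma+O(\delta)$, an efficient estimator applied to a sample of size $k$ from $H_{\gamma_n}$ satisfies
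\begin{equation}\label{eq:regular}
\sqrt k\,\{\widehat\bt_n-(1,\gamma_n)\}^\top\to\mathcal N(0,\Sigma_\gamma)\quad\text{in distribution.}
\end{equation}
Given $X_{n-k,n}$, the $k$ excesses form an ordered independent sample from the excess distribution over that level. We compare this distribution with a GP law, on an event of probability tending to one.

Suppose first that $\lambda_n\to0$. Put $\gamma_n=\gamma$ and $\zeta=\log(k/\Gamma_{k+1})$, so that $X_{n-k,n}=R(\zeta)=D_\gamma(\zeta)+\oP(\delta)$. By Lemmas \ref{lem:approx} and \ref{lem:GP}, the excess density is within Hellinger distance $O(\lambda_n\delta)$ of $h_{\bt_n}$, where $\bt_n=(e^{\gamma_n\zeta},\gamma_n)$.

Suppose next that $F\in\Gn(\gamma,\lambda)$. Changing $s_n$ by a factor $1+O(\delta)$ and doubling $\lambda$, we may assume that $R=D_{\gamma_n}$ on $[0,\infty)$, with $\gamma_n=\gamma+O(\delta)$. Define $\zeta$ by $X_{n-k,n}=D_{\gamma_n}(\zeta)$, so that $\zeta=\log(k/\Gamma_{k+1})+\oP(\delta)$, and define $\bt_n$ as before. If $\zeta\geq0$, the excess density equals $h_{\bt_n}$. Otherwise it is proportional to $h_{\bt_n}$ times a factor that is $1+\OP(\delta)$ on an interval of probability $\OP(\delta)$ and $1$ elsewhere. The squared Hellinger distance is then $\OP(\delta^3)$.

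In both cases $k\hell^2=\oP(1)$. The conditional law of the excesses is therefore within $\oP(1)$, in variational distance, of that of an ordered sample from $h_{\bt_n}$. Let $\bo_n=\OP(1)$ be the local parameter of $\bt_n$. Equivariance, \eqref{eq:regular} and the asymptotic normality of intermediate uniform order statistics show that $\sqrt k\,\zeta$ and $\widehat\bo_n-\bo_n$ converge jointly to independent $\mathcal N(0,1)$ and $\mathcal N(0,\Sigma_\gamma)$ variables. In particular \eqref{eq:pilot} holds. Threshold stability, together with \eqref{eq:bias} in the first case, gives
$$
V(\bo_n)=\frac{D_{\gamma_n}(m+\zeta)-D_{\gamma_n}(m)}{d^\gamma\tau_n}+\oP(1)=\nu_n\sqrt k\,\zeta+\oP(1).
$$
By \eqref{eq:lin}, $Z_n=\nu_n\sqrt k\,\zeta+\nu_n\bv_n^\top(\widehat\bo_n-\bo_n)+\oP(1)$. The limit is standard normal by \eqref{eq:nu}. \qed

\subsection{Proof of Proposition \ref{prop:exact}}

Proposition \ref{prop:limit} holds along every sequence of distributions in $\Gn(\gamma,\lambda)$. Hence $\mathscr R_{n,\lambda}(\gh{S})\to\Ex\min\{\lambda,J(\Phi^2,Z)\}$ and $\mathscr R_{n,\lambda}(\gh{F})\to\Ex\min(\lambda,|Z|)$. Letting $\lambda\to\infty$ and using \eqref{eq:mean} gives the two stated limits. It remains to prove the lower bound. We may work along a subsequence on which $(\nu_n,\nu_n\bv_n)\to(\nu,\be)$. Then $\nu^2+\be^\top\Sigma_\gamma\be=1$ by \eqref{eq:nu}.

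\emph{A submodel.} Let $u_0=k^{-1/4}$, and define $F_0$ by $Q_0(ke^{-u}/n)=R_0(u)=D_\gamma(u+u_0)$. Fix $B>0$. For $|z|<B$ put
$$
a_z=z\nu\delta,\qquad (\sigma_z,\xi_z)^\top=(1,\gamma)^\top+z\delta\,\Sigma_\gamma\be .
$$
Let $F_z$ give mass $(k/n)e^{u_0+a_z}$ to $(0,\infty)$, with conditional density $h_{(\sigma_z,\xi_z)}$ there, and let it be proportional to $F_0$ on $(-\infty,0]$. Its quantiles $R_z(u)=Q_z(ke^{-u}/n)$ satisfy
\begin{equation}\label{eq:sub}
R_z(u)=\sigma_zD_{\xi_z}(u+u_0+a_z),\qquad u\geq-u_0-a_z .
\end{equation}
For large $n$ this range contains $[0,\infty)$. Below zero, the proportionality constant is $1+O(\delta k/n)$. Thus, for $-1\leq u\leq-u_0-a_z$, we have $R_z(u)=R_0(u')$ with $u'=u+O(\delta)$ and $\diff u'/\diff u=1+O(\delta)$. Taking $s_n=e^{\gamma u_0}$, we see that $F_z\in\Gn(\gamma,\lambda)$ for large $n$, once $\lambda$ exceeds a constant depending only on $B$ and $\gamma$.

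The likelihood ratio of the sample has two factors. One is the binomial likelihood ratio of the number $N$ of positive observations, which has asymptotic information $\nu^2$ for $z$. The other is, given $N$, the GP likelihood ratio of those observations. As $N/k\to1$ in probability, it has asymptotic information $\be^\top\Sigma_\gamma\be$. Both are locally asymptotically normal, and the two informations sum to one. The log-likelihood ratio of $F_z$ against $F_0$ is therefore
\begin{equation}\label{eq:LAN}
zY_n-z^2/2+\oP(1),
\end{equation}
where $Y_n\to\mathcal N(0,1)$ under $F_0$. By contiguity and Le Cam's third lemma, \eqref{eq:LAN} also holds under each $F_{z'}$, with $Y_n\to\mathcal N(z',1)$.

\emph{Reduction of the loss.} Expanding \eqref{eq:sub} as in \eqref{eq:lin}, and using $u_0\to0$, gives
$$
\frac{R_z(m)-R_0(m)}{d^\gamma\tau_n}=z\big(\nu_n\nu+\nu_n\bv_n^\top\Sigma_\gamma\be\big)+o(1)=z+o(1).
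$$
In the coordinate $\{x-R_0(m)\}/d^\gamma$, the peak density $g_{p,z}$ of $F_z$ is thus GP with left end-point $\tau_n\{z+o(1)\}$, scale $1+o(1)$ and shape $\gamma+o(1)$. Hence $\sqrt{g_{p,z}(\tau_nx)}\to\one(x>z)$ in $L^2(-B,B)$. For any estimator $\widehat g$, written in the same coordinate, put $q(x)=\min\{1,\sqrt{\widehat g(\tau_nx)}\}$. For $\lambda\geq2B$, the triangle inequality gives
\begin{equation}\label{eq:loss}
\min\big\{\lambda,\hell^2(\widehat g,g_{p,z})/\tau_n\big\}\geq\int_{-B}^B\{q(x)-\one(x>z)\}^2\,\diff x-o(1),
\end{equation}
since the integral is at most $2B$. The remainder depends neither on the data nor on $\widehat g$.

\emph{Bayes risk.} Give $z$ a prior $\Lambda$ with finite support in $(-B,B)$, and let $P_n$ be its posterior distribution function. Minimising over $q(x)$ for each $x$ shows that the posterior mean of the integral in \eqref{eq:loss} is at least $\int P_n(1-P_n)$. This is half the mean distance between two independent posterior draws, and it is a bounded continuous function of the posterior weights. By \eqref{eq:LAN}, its expectation converges to
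$$
\mathscr B(\Lambda)=\frac12\int\frac{\iint|z-z'|\,\phi(y-z)\phi(y-z')\,\diff\Lambda(z)\,\diff\Lambda(z')}{\int\phi(y-z)\,\diff\Lambda(z)}\,\diff y .
$$
Hence $\liminf_n\inf_{\widehat g}\mathscr R_{n,\lambda}(\widehat g)\geq\mathscr B(\Lambda)$ for all large $\lambda$.

Finally, let finitely supported priors $\Lambda_j$ converge weakly to $\mathcal N(0,t^2)$. For each $y$, the numerator and denominator above are integrals of bounded continuous functions, so they converge. Under the normal prior the posterior is normal with variance $t^2/(1+t^2)$. Fatou's lemma therefore gives
$$
\liminf_{j\to\infty}\mathscr B(\Lambda_j)\geq\mathscr B(\mathcal N(0,t^2))=\frac{t}{\sqrt{\pi(1+t^2)}} .
$$
Letting $t\to\infty$ completes the proof. \qed

\end{document}
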